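# Turnpike properties and exponential performance bounds for risk-averse predictive control of linear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnpike-based estimates for MPC with a risk measure in the stage cost assume a turnpike property that has so far been observed only in simulations. We prove this property for stabilizable linear systems with injective input matrix, additive i.i.d. noise and smooth strongly convex costs. For every law-invariant coherent risk measure, unbounded noise whose square has finite risk implies strict $L^2$ dissipativity and optimal operation by a static state feedback. For bounded noise the turnpike property can fail. For a class of parameterized risk measures containing the averaged value-at-risk, the turnpike is exponential if the noise also has a bounded, suitably decaying density. An MPC scheme using measured states then follows the infinite-horizon optimal process, uniformly in time, up to an error exponentially small in the horizon. Finally, for every $L^1$-Lipschitz law-invariant convex risk measure and any square-integrable noise, pathwise MPC with a suitable expected cost comes arbitrarily close to the optimal averaged risk.

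## I. Introduction

A stochastic predictive controller can be made risk-averse by evaluating each stage cost with a risk measure in place of the expectation. The resulting problem is not time consistent, so a plan computed from the measured state need not continue the previous plan. Nested risk measures avoid this difficulty and admit stability guarantees [1], [2], but they define a different objective.

For the stagewise objective, Schießl, Ou, Baumann, Faulwasser and Grüne [3] obtain an implementable scheme by freezing the parameter of a parameterized risk measure. Their bound on its averaged performance is conditional. It assumes optimal operation at a stationary process, turnpike and continuity properties for the frozen problem, and a bounded closed loop. The parameter is selected using a turnpike of the risk-averse problem, which they observe numerically.

The available theory does not supply these properties. For expected costs, turnpike theorems are classical in strictly convex models [4], stochastic dissipativity is developed in [5], [6], and its consequences for MPC in [7], [8]. Risk-averse constraints are treated in [9], and the long-run averaged value-at-risk (AV@R) of finite Markov chains under stationary policies in [10]. To our knowledge, no turnpike theorem is known for AV@R stage costs, even in the scalar linear-quadratic case. There are two obstacles. AV@R ignores all outcomes below a quantile, so the cost is not strictly convex. It also has a kink at that quantile, so the optimality system cannot be linearized.

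This paper shows that, for linear systems with smooth strongly convex costs, the noise can remove both obstacles. The difference of two state trajectories is known one step in advance, and unbounded noise moves any state into the tail with a probability bounded away from zero. This restores strong convexity and gives strict dissipativity, for all law-invariant convex risk measures satisfying a growth condition (Theorem 8). For parameterized risk measures with asymptotically affine integrands, a noise density gives a matching upper bound on the curvature. This makes the turnpike exponential (Theorem 12). Counterexamples show that neither condition on the noise can simply be dropped.

In the parameterized case we then obtain stability and non-averaged performance bounds, which were left open in [3], with exponential rates and from assumptions on the problem data alone (Theorem 14). We also show that for $L^1$-Lipschitz risk measures, near-optimal pathwise MPC needs no parametric form (Theorem 15).

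Section II fixes the setting. Section III contains the turnpike results and Section IV their consequences for MPC. Section V gives examples, and Section VI concludes.

## II. Setting and preliminaries

### A. Problem formulation

Consider the system
$$X(k+1)=AX(k)+BU(k)+W(k),\qquad U(k)\in\mathbb U\subseteq\mathbb R^m, \tag{1}$$
with states in $\mathbb R^n$ and i.i.d. noise $W(k)$, $k\in\mathbb Z$. We write $Y=(X,U)$ and use the stage cost $\ell(Y):=\rho(g(Y))$, where $\rho$ is a risk measure. The optimal control problem is
$$V_N(X_0):=\inf\Big\{\sum_{k=0}^{N-1}\ell(Y(k))\ :\ (1),\ X(0)=X_0\Big\}. \tag{2}$$

**Assumption 1.**

(i) The set $\mathbb U$ is nonempty, closed and convex, and $B$ is injective. There is a matrix $F$ such that $A_F:=A+BF$ is Schur stable and $\mathbb U+F\mathbb R^n\subseteq\mathbb U$.

(ii) The function $g:\mathbb R^{n+m}\to[0,\infty)$ is $\gamma$-strongly convex, $\gamma>0$, and has a $\beta$-Lipschitz gradient.

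The condition on $F$ holds for unconstrained stabilizable systems, and with $F=0$ for stable systems with convex input constraints. Since $B$ is injective, two solutions of (1) satisfy
$$|U(k)-U'(k)|\le C\big(|X(k)-X'(k)|+|X(k+1)-X'(k+1)|\big). \tag{3}$$

We work on the product space $\Omega=[0,1]\times(\mathbb R^n)^{\mathbb Z}$. The first coordinate is uniformly distributed and the others are the $W(k)$. Let $\mathcal F_k$ be generated by the first coordinate and all $W(j)$, $j<k$. States and controls at time $k$ are $\mathcal F_k$-measurable. The shift $\tau$ acts on random variables, fixes the first coordinate and satisfies $\tau W(k)=W(k+1)$. It preserves distributions, so statements proved for initial time $0$ hold for all initial times.

Every state after the initial one belongs to the affine space
$$\mathcal D_k:=\{X:\ X-W(k-1)\text{ is }\mathcal F_{k-1}\text{-measurable}\}.$$

The $L^2$ norm is denoted by $\|\cdot\|$. The constants $c,C>0$ and $\sigma\in(0,1)$ may change from line to line. They depend on the problem data and on the bound $r$ where one is named, but never on time or horizon.

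### B. Risk measures

**Definition 2.** A *law-invariant convex risk measure* is a real functional $\rho$ on bounded random variables that is monotone and convex, depends only on the distribution, and satisfies $\rho(Z+t)=\rho(Z)+t$ for $t\in\mathbb R$. It is *coherent* if it is also positively homogeneous. We normalize $\rho(0)=0$ and set $\rho(Z):=\lim_{j\to\infty}\rho(\min\{Z,j\})$ for unbounded $Z\ge0$.

All risk measures below are law-invariant and convex. By [11, Section 4.5] and [12], there are a set $\mathcal Q$ of nondecreasing probability densities on $(0,1)$ and penalties $\pi(\zeta)\in[0,\infty)$ such that
$$\rho(Z)=\sup_{\zeta\in\mathcal Q}\Big\{\int_0^1q_Z(s)\zeta(s)\,ds-\pi(\zeta)\Big\}, \tag{4}$$
where $q_Z$ is the quantile function of $Z$. Monotone convergence extends (4) to all $Z\ge0$.

By the Hardy–Littlewood inequality, the integral in (4) is the maximum of $\mathbb E[\zeta(S)Z]$ over uniformly distributed $S$. The maximum is attained when $Z=q_Z(S)$, and such an $S$ exists because $\Omega$ is atomless. Standard consequences for $Z\ge0$ are $\rho(Z)\ge\mathbb E[Z]$, the inequality $\rho(\mathbb E[Z\mid\mathcal H])\le\rho(Z)$ for every $\sigma$-algebra $\mathcal H$, and lower semicontinuity under almost sure convergence.

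**Assumption 3.** There is $c_\rho$ with $\rho(2Z)\le c_\rho(1+\rho(Z))$ for all $Z\ge0$, and $\rho(|W(0)|^2)<\infty$.

**Example 4.** The first condition holds for all coherent and all $L^1$-Lipschitz risk measures. For
$$\mathrm{AV@R}_\alpha(Z)=\min_{\theta\in\mathbb R}\mathbb E\big[\theta+\alpha^{-1}\max\{Z-\theta,0\}\big],\qquad\alpha\in(0,1),$$
the second condition means $W(0)\in L^2$. The same applies to the normalized softplus version simulated in [3], where $\log(1+e^z)$ replaces $\max\{z,0\}$. For the Kullback–Leibler risk measure in [3], the second condition holds if $|W(0)|^2$ has some finite exponential moment, as for Gaussian noise.

### C. Trajectories and stationary pairs

The norm
$$\|Y\|_\rho:=\inf\{t>0:\ \rho(|Y|^2/t^2)\le1\}$$
is law-invariant, monotone in $|Y|$, lower semicontinuous under almost sure convergence, and dominates $\|Y\|$. The *trajectories* we consider are the adapted solutions of (1) with $\|Y(k)\|_\rho<\infty$ for all $k$.

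**Lemma 5.** Under Assumptions 1 and 3 the following properties hold.

(P1) $\ell$ is convex, law-invariant and lower semicontinuous on $L^2$, and $\ell(\mathbb E[Y\mid\mathcal H])\le\ell(Y)$.

(P2) $\ell(Y)\ge c\|Y\|_\rho^2-C$, and $\ell$ is bounded and Lipschitz on bounded sets with respect to $\|\cdot\|_\rho$.

*Proof.* (P1) follows from the properties of $\rho$ and the convexity of $g$. We have $c|y|^2-C\le g(y)\le C(1+|y|^2)$ with $C\ge1$. If $R:=\ell(Y)+C$ is finite, convexity gives $\rho(c|Y|^2/R)\le1$, which is the lower bound in (P2). Iterating Assumption 3 shows that $\ell$ is bounded on bounded sets. A convex function with this property is Lipschitz on bounded sets. ∎

In particular, (2) has a minimizer whenever $\|X_0\|_\rho<\infty$, by weak compactness in $L^2$. In [3], controls must be adapted to the states. This gives the same value $V_N$, because conditioning a trajectory on $X_0,W(0),W(1),\dots$ makes it adapted in that sense and does not increase its cost.

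A *stationary pair* is a trajectory with $Y(k)=\tau^kY(0)$ for all $k\in\mathbb Z$. Let $\mathcal S$ be the convex set of the corresponding variables $Y(0)$. It is nonempty, as the feedback $u=u_0+Fx$ with $u_0\in\mathbb U$ shows.

The conditions defining stationarity are closed in $L^2$, so by (P1) and (P2) the cost $\ell$ attains its minimum $\ell^s$ on $\mathcal S$. We fix a minimizer $Y^s=(X^s,U^s)$. After integrating out the first coordinate of $\Omega$, we may assume that it depends on the noise only.

## III. Dissipativity and turnpike properties

### A. Strict dissipativity

The next assumption prevents deviations from the turnpike from being hidden in outcomes that $\rho$ ignores.

**Assumption 6.** At least one of the following holds.

(a) $W(0)$ is not essentially bounded.

(b) For every $r$ there is $\kappa>0$ such that $\rho(Z+D)\ge\rho(Z)+\kappa\mathbb E[D]$ for all $Z,D\ge0$ with $\rho(Z+D)\le r$.

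Condition (a) places no restriction on $\rho$. It allows noise that is discrete or acts on a single state component.

**Lemma 7.** Under Assumptions 1, 3 and 6 the following property holds.

(P3) For every $r$ there is $\kappa>0$ such that
$$\ell\big((1-t)Y+tY'\big)+\kappa t(1-t)\|X-X'\|^2\le(1-t)\ell(Y)+t\ell(Y')$$
whenever $t\in(0,1)$, $X,X'\in\mathcal D_k$ and the right-hand side is at most $r$.

*Proof.* Put $Z:=g((1-t)Y+tY')$ and $D:=\frac\gamma2t(1-t)|X-X'|^2$. Then $Z+D\le(1-t)g(Y)+tg(Y')$, so
$$\rho(Z+D)\le(1-t)\ell(Y)+t\ell(Y')\le r.$$
This proves the claim in case (b).

In case (a), write $Z=q_Z(S)$. For $\varepsilon\in(0,1]$ choose $\zeta\in\mathcal Q$ such that $\xi:=\zeta(S)$ satisfies $\mathbb E[\xi Z]-\pi(\zeta)\ge\rho(Z)-\varepsilon$. Then
$$\rho(2Z)\ge2\mathbb E[\xi Z]-\pi(\zeta)\ge\mathbb E[\xi Z]-1.$$
Hence $\mathbb E[\xi Z]\le z_r/4$ with $z_r:=4c_\rho(1+r)+4$.

We claim that $\xi\ge1/2$ on $\{Z>z_r\}$. Both $\xi$ and $Z$ are nondecreasing functions of $S$. If the claim failed, we would therefore have $\xi<1/2$ on $\{Z\le z_r\}$. Since $\mathbb E[\xi]=1$, this would give $\mathbb E[\xi Z]\ge z_r/2$, a contradiction.

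Choose $R$ such that $|x|>R$ implies $g(x,u)>z_r$. As the noise is unbounded, there are two balls at distance more than $2R$ from each other, each containing $W(0)$ with probability at least some $p>0$. Thus $\mathbb P(|x+W(0)|>R)\ge p$ for every $x\in\mathbb R^n$. Since $(1-t)X+tX'\in\mathcal D_k$, it follows that $\mathbb E[\xi\mid\mathcal F_{k-1}]\ge p/2$.

The variable $D$ is $\mathcal F_{k-1}$-measurable. Therefore
$$\rho(Z+D)\ge\mathbb E[\xi Z]-\pi(\zeta)+\mathbb E[\xi D]\ge\rho(Z)-\varepsilon+\tfrac p2\mathbb E[D].$$
Letting $\varepsilon\to0$ completes the proof. ∎

We can now establish strict $L^2$ dissipativity, in the form introduced in [5]. Besides Lemma 7, the proof uses the shift averaging familiar from expected-value models [4] and the available storage of Willems [13].

**Theorem 8.** Let Assumptions 1 and 3 hold and let $r>0$.

(i) $|V_N(X_0)-N\ell^s|\le C$ for all $N$ and $\|X_0\|_\rho\le r$. In particular, $\ell^s$ is the optimal averaged cost.

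If Assumption 6 holds as well, then:

(ii) There are $a>0$ and a storage function with $0\le\lambda(k,X)\le C(1+\|X\|_\rho^2)$, both independent of $r$, such that every trajectory satisfies
$$\ell(Y(k))-\ell^s+\lambda(k,X(k))-\lambda(k+1,X(k+1))\ge a\|X(k)-X^s(k)\|^2.$$

(iii) Every optimal trajectory $Y_N^*$ of (2) with $\|X_0\|_\rho\le r$ satisfies
$$\sum_{k=0}^{N-1}\|X_N^*(k)-X^s(k)\|^2\le C. \tag{5}$$
Hence its state is $\varepsilon$-close to $X^s$ in $L^2$ at all but $C/\varepsilon^2$ of these times.

(iv) The optimal stationary pair is unique, and $U^s(k)=\mu^s(X^s(k))$ for a measurable map $\mu^s$.

*Proof.* For a trajectory $Y$ write $\Delta(k):=X(k)-X^s(k)$.

*Step 1: a lower bound.* We show that every trajectory satisfies
$$\sum_{k=0}^{N-1}\big(\ell(Y(k))-\ell^s\big)\ge-C\big(\|\Delta(0)\|_\rho+\|\Delta(N)\|_\rho\big). \tag{6}$$
Define the $\mathcal F_0$-measurable variables
$$\bar Y:=\frac1N\sum_{k=0}^{N-1}\tau^{-k}Y(k),\qquad e:=\frac{\tau^{-N}\Delta(N)-\Delta(0)}N,\qquad d:=\sum_{j\ge0}A_F^j\tau^{-j}e.$$
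Then $\|d\|_\rho\le C\|e\|_\rho$ and $\tau d=A_Fd+\tau e$. Averaging (1) gives $\tau\bar X+\tau e=A\bar X+B\bar U+W(0)$. Together with Assumption 1(i), this shows that $\tilde Y:=\bar Y+(d,Fd)$ belongs to $\mathcal S$.

For small $t>0$, optimality of $Y^s$, Lipschitz continuity of $\ell$ near $Y^s(0)$ and convexity yield
$$\ell^s\le\ell\big((1-t)Y^s(0)+t\tilde Y\big)\le(1-t)\ell^s+t\ell(\bar Y)+Ct\|d\|_\rho,$$
with $C$ independent of the trajectory. By (P1), $\ell(\bar Y)\le\frac1N\sum_{k<N}\ell(Y(k))$. This proves (6).

*Step 2: strictness.* Apply (6) to the trajectory $(1-t)Y^s+tY$. For small $t$, property (P3) with level $\ell^s+1$ applies at the times $1,\dots,N-1$. At time $0$ we use convexity. Dividing by $t$ and letting $t\to0$ gives
$$\sum_{k=0}^{N-1}\big(\ell(Y(k))-\ell^s\big)\ge\kappa\sum_{k=1}^{N-1}\|\Delta(k)\|^2-C\big(\|\Delta(0)\|_\rho+\|\Delta(N)\|_\rho\big).$$
Without Assumption 6 this holds with $\kappa=0$.

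By (P2), $\ell(Y(N))-\ell^s\ge c\|\Delta(N)\|_\rho^2-C$. Adding this stage absorbs the term linear in $\|\Delta(N)\|_\rho$. With $a:=\min\{\kappa,c/2\}$ we obtain, for trajectories of every length $N$,
$$\sum_{k=0}^{N-1}\big(\ell(Y(k))-\ell^s-a\|\Delta(k)\|^2\big)\ge-C\big(1+\|X(0)\|_\rho^2\big). \tag{7}$$

*Step 3: proof of (i)–(iii).* The control $U=U^s+F\Delta$ is admissible and gives $\Delta(k)=A_F^k\Delta(0)$. Hence $V_N(X_0)\le N\ell^s+C$ by (P2). Together with (7), this proves (i) and (iii).

Define $\lambda(k,X)$ as the supremum of
$$-\sum_{j=k}^{k+N-1}\big(\ell(Y(j))-\ell^s-a\|\Delta(j)\|^2\big)$$
over all $N\ge0$ and all trajectories with $X(k)=X$. The choice $N=0$ gives $\lambda\ge0$, and (7) gives the upper bound. Splitting off the first stage gives the inequality in (ii).

*Step 4: proof of (iv).* For a stationary pair, dividing (7) by $N\to\infty$ and using (3) yields
$$c\|Y(0)-Y^s(0)\|^2\le\ell(Y(0))-\ell^s. \tag{8}$$
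This proves uniqueness.

Let $Q(du\mid x)$ be the conditional distribution of $U^s(0)$ given $X^s(0)=x$. Start at $X^s(0)$ and draw $U(k)$ from $Q(\cdot\mid X(k))$, using independent uniform variables generated by the first coordinate of $\Omega$. By induction, $Y(k)$ has the distribution of $Y^s(0)$, so $\ell(Y(k))=\ell^s$. By (7) and (3), $\|U(k)-U^s(k)\|\to0$.

On the other hand, the $k$-th uniform variable is independent of $(X(k),U^s(k))$. Therefore
$$\|U(k)-U^s(k)\|\ge\big\|U^s(0)-\mathbb E[U^s(0)\mid X^s(0)]\big\|.$$
The right-hand side must vanish, which proves (iv). ∎

### B. The exponential turnpike property

To obtain a rate we turn to parameterized risk measures, as in [3]. For a set $\Theta$ and a function $\Psi:[0,\infty)\times\Theta\to\mathbb R$, let $\Theta_r:=\{\theta:\Psi(0,\theta)\le r\}$.

**Assumption 9.** The noise is square integrable and the following three conditions hold.

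(i) $\rho(Z)=\min_{\theta\in\Theta}\mathbb E[\Psi(Z,\theta)]$ for integrable $Z\ge0$, where each $\Psi(\cdot,\theta)$ is convex and nondecreasing. There is $L>0$ such that $\Psi(z,\theta)-Lz$ is bounded on $[0,\infty)\times\Theta_r$ for every $r$.

(ii) $W(0)$ is not essentially bounded, or $\inf_{\theta\in\Theta_r}\partial_z^+\Psi(0,\theta)>0$ for every $r$.

(iii) $W(0)$ has a density bounded by $C(1+|w|)^{-n-1}$, or each $\Psi(\cdot,\theta)$ is $C^2$ with $z\,\partial_z^2\Psi(z,\theta)$ bounded on $[0,\infty)\times\Theta_r$ for every $r$.

Part (i) holds for AV@R, its softplus version, and finite convex combinations of these and the mean. Parts (ii) and (iii) address the flat part and the kink of AV@R, respectively. Nondegenerate Gaussian noise satisfies both. So does the softplus version, for any noise.

Under Assumption 9 we have $\mathbb E[Z]\le\rho(Z)\le L\mathbb E[Z]+C$ for $Z\ge0$. Thus Assumption 3 holds, and $\|\cdot\|_\rho$ is equivalent to $\|\cdot\|$. If $\rho(Z)\le r$, every minimizing parameter for $Z$ lies in $\Theta_r$. Applying this to $Z+D$ shows that Assumption 6 holds, too.

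We will vary the horizon continuously. For real $\nu>0$, let $V_\nu$ be the optimal value for the cost
$$\sum_{0\le j<\nu}\omega_j\,\ell(Y(j)),\qquad\omega_j:=\min\{1,\nu-j\},$$
and let $V_\nu:=0$ for $\nu\le0$. Only the last stage can have a weight below one. The optimality principle holds on the space of random variables.

**Lemma 10.** Let Assumptions 1 and 9 hold and let $\|X_0\|\le r$. Then every optimal trajectory for $V_\nu(X_0)$ satisfies $\|Y(j)\|\le C$ for all $j<\nu$.

*Proof.* Let $J$ be the index of the last stage. The control from Step 3 of Theorem 8 shows that $\sum_{j<J}\ell(Y(j))\le J\ell^s+C$. If $J\ge1$, then (7) with $N=J$ bounds $X(0),\dots,X(J-1)$. Likewise, (7) with $N=J-1$ bounds $\ell(Y(J-1))$ and hence $X(J)$. The controls before time $J$ are bounded by (3). Finally, $U(J)$ minimizes $\ell(X(J),\cdot)$ and is bounded by (P2). ∎

The next lemma uses the classical idea that noise smooths value functions [14]. Here the estimate must be uniform in the state and the horizon, and the density need not be differentiable. We write
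$$\delta^2f(x;z):=f(x+z)+f(x-z)-2f(x).$$

**Lemma 11.** Under Assumptions 1 and 9 the following property holds.

(P4) For every $r$ there is $C$ such that $\delta^2V_\nu(X;D)\le C\|D\|^2$ for all $\nu$, all $X\in\mathcal D_0$ with $\|X\|\le r$, and all $\mathcal F_{-1}$-measurable $D\in L^2$.

*Proof.* Take an optimal trajectory from $X$ and minimizing parameters $\theta_j$ for its stage costs. By Lemma 10 they lie in $\Theta_C$. Let $v:\mathbb R^n\to\mathbb R$ be the value function of the expected-cost problem with stage costs $\omega_jh_j$, where $h_j:=\Psi(g(\cdot),\theta_j)$.

By dynamic programming, $v$ is convex and the optimal expected cost from a random state $X'$ is $\mathbb E[v(X')]$. Thus $V_\nu(X')\le\mathbb E[v(X')]$, with equality at $X'=X$. Since $W(-1)$ is independent of $\mathcal F_{-1}$, it suffices to prove
$$\mathbb E\big[\delta^2v(x+W(-1);z)\big]\le C|z|^2\qquad\text{for all }x,z\in\mathbb R^n. \tag{9}$$

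Inserting the controls $u\pm Fz$ into the Bellman equation gives, by induction,
$$\delta^2v(x;z)\le\sum_{j<\nu}\sup_y\delta^2h_j\big(y;(A_F^jz,FA_F^jz)\big). \tag{10}$$

Suppose first that the second alternative in Assumption 9(iii) holds. We have $0\le\partial_z\Psi\le L$, and $|\nabla g|^2\le2\beta g$ because $g\ge0$. Hence the gradients of the $h_j$ are uniformly Lipschitz, and (10) implies (9).

Suppose now that the noise has a density as in (iii). Since $|h_j-Lg|\le C$, we have $\delta^2h_j(y;d)\le C(1+|d|^2)$. The left-hand side is convex in $d$ and vanishes at $d=0$, so it is at most $C(|d|+|d|^2)$. By (10),
$$0\le\delta^2v(x;z)\le C(|z|+|z|^2). \tag{11}$$
This proves (9) for $|z|\ge1$.

Let $t:=|z|\in(0,1)$ and $R:=\sqrt n$. For a convex $f:\mathbb R\to\mathbb R$ put $\phi(s):=f(s+t)-f(s)$. Monotonicity of difference quotients gives
$$\begin{aligned}\int_{-R}^R\delta^2f(s;t)\,ds&=\int_{R-t}^R\phi(s)\,ds-\int_{-R-t}^{-R}\phi(s)\,ds\\&\le t^2\big[f(R+2)-f(R+1)+f(-R-2)-f(-R-1)\big]\\&\le t^2\,\delta^2f(0;R+2).\end{aligned}$$
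Apply this to $v$ on lines parallel to $z$ and use (11). By Fubini's theorem, the integral of $\delta^2v(\cdot;z)$ over any unit cube is at most $C|z|^2$. The suprema of the density over the cubes of the integer lattice are summable, so (9) follows. ∎

Two-sided curvature bounds are a known route to turnpike theorems in deterministic models [15]. We use them first to compare optimal trajectories with the same horizon. We then compare different horizons by differentiating with respect to $\nu$.

**Theorem 12.** Let Assumptions 1 and 9 hold and let $r>0$. There are $C$, $N_0$ and $\sigma\in(0,1)$ such that for every $X_0$ with $\|X_0\|\le r$ there is a trajectory $Y_\infty^*$ from $X_0$ with the following properties.

(i) For all $0\le k<N$ and all optimal trajectories of (2),
$$\|Y_N^*(k)-Y_\infty^*(k)\|\le C\sigma^{N-k},\qquad\|Y_\infty^*(k)-Y^s(k)\|\le C\sigma^k.$$
In particular,
$$\|Y_N^*(k)-Y^s(k)\|\le C(\sigma^k+\sigma^{N-k}). \tag{12}$$

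(ii) $Y_\infty^*$ is overtaking optimal, that is, every trajectory $Y$ from $X_0$ satisfies
$$\liminf_{K\to\infty}\sum_{k<K}\big(\ell(Y(k))-\ell(Y_\infty^*(k))\big)\ge0.$$

(iii) Let $N\ge N_0$, and let $Y$ be the abstract MPC closed loop, which applies the first optimal control of (2) with the current random variable as initial value. Then $\sup_k\|Y(k)-Y_\infty^*(k)\|\le C\sigma^N$.

*Proof.* *Step 1: dependence on the initial value.* Let $Y,Y'$ be optimal for the same horizon $\nu$, with initial values in $\mathcal D_0$ of norm at most $r$. Define
$$\Gamma_j:=\tfrac12V_{\nu-j}(X(j))+\tfrac12V_{\nu-j}(X'(j))-V_{\nu-j}\big(\tfrac12X(j)+\tfrac12X'(j)\big).$$
The midpoint of $Y$ and $Y'$ is a trajectory. The optimality principle, Lemma 10, (P3) and (P4) therefore give, for $j<\nu$,
$$\Gamma_{j+1}+c\,\omega_j\|X(j)-X'(j)\|^2\le\Gamma_j\le C\|X(j)-X'(j)\|^2. \tag{13}$$
All $\Gamma_j$ are nonnegative, and $\Gamma_{j+1}\le\sigma^2\Gamma_j$ whenever $\omega_j=1$. Hence
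$$\|X(j)-X'(j)\|\le C\omega_j^{-1/2}\sigma^j\|X(0)-X'(0)\|,\qquad j<\nu. \tag{14}$$

*Step 2: dependence of the value on the horizon.* Let $N\ge1$ be an integer. The function $s\mapsto V_{N+s}(X)$ on $[0,1]$ is a finite infimum of affine functions, so it is concave and continuous. If $Y_s$ is optimal for $s\in(0,1)$, then $\ell(Y_s(N))=V_1(X_s(N))$ is a supergradient at $s$. Thus
$$E_N(X):=V_{N+1}(X)-V_N(X)=\int_0^1V_1(X_s(N))\,ds.$$
The function $V_1$ is convex and bounded on bounded sets, hence Lipschitz on them. Use (14) with $j=N$ and $\omega_N=s$. Since $s^{-1/2}$ is integrable, we obtain
$$|E_N(X)-E_N(X')|\le C\sigma^N\|X-X'\| \tag{15}$$
on bounded subsets of $\mathcal D_0$. In particular, the $V_N$ are Lipschitz on these sets uniformly in $N$.

*Step 3: dependence of the first step on the horizon.* Let $N\ge2$ and $\|X\|\le r$, where $X$ need not lie in $\mathcal D_0$. The first optimal control minimizes
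$$\Phi(U):=\ell(X,U)+V_{N-1}\big(AX+BU+W(0)\big).$$
By (13) with $j=0$, the function $V_{N-1}$ is strongly midpoint convex on bounded subsets of $\mathcal D_1$. So the optimal successor state $T_N(X)\in\mathcal D_1$ is unique.

If $U$ and $U'$ are first optimal controls for the horizons $N$ and $N+1$, then
$$c\|T_N(X)-T_{N+1}(X)\|^2\le\Phi(U')-\Phi(U)\le E_{N-1}(T_N(X))-E_{N-1}(T_{N+1}(X)).$$
By (15), the limit $T_\infty:=\lim_NT_N$ exists and
$$\|T_N(X)-T_\infty(X)\|\le C\sigma^N. \tag{16}$$
We use the same symbols for the shifted maps at later times.

*Step 4: the limit trajectory.* By (14), $T_\infty$ is Lipschitz on bounded subsets of $\mathcal D_k$. Let $X_\infty^*$ be its orbit from $X_0$. Induction over $k$, using (16) and (3), shows that $X_N^*(k)\to X_\infty^*(k)$ and that the controls converge to admissible limits. This defines $Y_\infty^*$.

Lemma 10, (5) and (14) pass to the limit. In particular, two orbits starting at time $i$ in a bounded subset of $\mathcal D_i$ satisfy
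$$\|X(k)-X'(k)\|\le C\sigma^{k-i}\|X(i)-X'(i)\|,\qquad k\ge i. \tag{17}$$

By (5), $\|X_\infty^*(k)-X^s(k)\|\to0$. It follows that $\|T_\infty(X^s(k))-X^s(k+1)\|\to0$. By stationarity this number does not depend on $k$, so it is zero and $X^s$ is itself an orbit. Now (17) with $i=1$ and (3) give the second estimate in (i).

*Step 5: perturbed orbits.* Suppose that $X(0)=X_0$, and that for $j<k$ we have $\|X(j)\|\le r'$ and $X(j+1)=T_{N_j}(X(j))$ with $N_j\ge2$. By (16), the orbits through $X(j)$ and $X(j+1)$ are at distance at most $C\sigma^{N_j}$ at time $j+1$, where both lie in a bounded subset of $\mathcal D_{j+1}$. Telescoping with (17) gives
$$\|X(k)-X_\infty^*(k)\|\le C\sum_{j<k}\sigma^{k-1-j+N_j}, \tag{18}$$
with constants depending on $r'$.

For optimal trajectories take $N_j=N-j$. Together with (3) and Lemma 10, this proves the first estimate in (i).

For (iii) take $N_j=N$, and let $r'$ exceed the uniform bound on $\|X_\infty^*(k)\|$ by one. For $N$ large, the right-hand side of (18) is at most $C\sigma^N\le1$. Hence $\|X(k)\|\le r'$ for all $k$ by induction, and (iii) follows from (3).

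*Step 6: overtaking optimality.* By (i), the partial sums of $\ell(Y_\infty^*(k))-\ell^s$ are bounded. If $\sum_k\|X(k)-X^s(k)\|^2=\infty$, the sum in (ii) therefore tends to infinity by (7). Otherwise $\|X(K)-X_\infty^*(K)\|\to0$. For $1\le K<N$, optimality gives
$$\sum_{k<K}\big(\ell(Y(k))-\ell(Y_N^*(k))\big)\ge V_{N-K}(X_N^*(K))-V_{N-K}(X(K)).$$
By Step 2, the right-hand side is at least $-C\|X_N^*(K)-X(K)\|$, where $C$ may depend on $Y$. Letting first $N$ and then $K$ tend to infinity proves (ii). ∎

## IV. Risk-averse stochastic MPC

The abstract scheme in Theorem 12(iii) needs the current state as a random variable. On a plant only a realization $x$ is measured. The schemes below therefore solve expected-cost problems
$$\text{minimize}\quad\sum_{k=0}^{N-1}\mathbb E\big[\varphi_k(g(Y(k)))\big]\quad\text{subject to (1) and }X(0)=x, \tag{19}$$
with convex nondecreasing functions $\varphi_k$. By dynamic programming, applying the first control of (19) to each realization of a random state is also optimal for the expected-cost problem started from that random state; see [7, Corollary 7].

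> **Algorithm 1** (MPC with a fixed function $\varphi$)
>
> For $j=0,1,\dots$:
> 1. Measure the state $x_j$.
> 2. Solve (19) from $x_j$ with $\varphi_k\equiv\varphi$ and apply the first control.

For $\varphi=\Psi(\cdot,\theta)$ this is the scheme of [3]. Our analysis carries over to the cost $\ell_\varphi(Y):=\mathbb E[\varphi(g(Y))]$.

**Lemma 13.** Let Assumption 1 hold and let $W(0)\in L^2$. Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $|\varphi(z)-Lz|\le C_0$ for some $L,C_0>0$. Suppose that Assumption 9(ii) and (iii) hold with $\varphi$ in place of $\Psi(\cdot,\theta)$.

Then Theorems 8 and 12 and estimate (17) hold for $\ell_\varphi$ and its optimal stationary pair $Y_\varphi^s$, with the $L^2$ norm in place of $\|\cdot\|_\rho$. The closed loop in Theorem 12(iii) is that of Algorithm 1. The constants depend on $\varphi$ only through the constants in these hypotheses.

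*Proof.* The proofs of Lemma 10 and of the two theorems use only $\ell\ge0$ and (P1)–(P4). For $\ell_\varphi$, properties (P1) and (P2) are immediate.

By convexity, $\varphi$ has slope at least $L/2$ beyond $4C_0/L$. For unbounded noise, (P3) thus follows as in the last two paragraphs of the proof of Lemma 7, with the right derivative $\xi=\varphi'(Z+)$. Otherwise it follows from $\varphi'(0+)>0$. The proof of Lemma 11 with $h_j=\varphi\circ g$ gives (P4).

The closed loops coincide because the pathwise control is optimal and $T_N$ is unique. ∎

A fixed parameter does not account for the change of the optimal parameters during the transient. Solving (2) once provides these parameters, as well as a value to freeze afterwards. Taking the latter from the middle of the horizon is the heuristic proposed in [3].

> **Algorithm 2** (MPC initialized by one risk-averse plan)
>
> Solve (2) once for the distribution of $X_0$. Let $\theta_k$ be a minimizing parameter for $g(Y_N^*(k))$, and put $M:=\lfloor N/2\rfloor$.
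>
> For $j=0,1,\dots$:
> 1. Measure the state $x_j$.
> 2. If $j<M$, solve (19) from $x_j$ with horizon $N-j$ and $\varphi_k=\Psi(\cdot,\theta_{j+k})$. Otherwise use horizon $N$ and $\varphi_k\equiv\Psi(\cdot,\theta_M)$.
> 3. Apply the first control.

We abbreviate $\ell_\theta:=\ell_{\Psi(\cdot,\theta)}\ge\ell$, denote its optimal stationary pair by $Y_\theta^s$, and measure the error in a parameter by
$$\eta(\theta):=\ell_\theta(Y^s(0))-\ell^s\ge0.$$

**Theorem 14.** Let Assumptions 1 and 9 hold and let $r>0$. There are $C$, $N_0$ and $\sigma\in(0,1)$ such that the following hold for $\|X_0\|\le r$ and $N\ge N_0$.

(i) For $\theta\in\Theta_r$, the closed loop $Y$ of Algorithm 1 with $\varphi=\Psi(\cdot,\theta)$ satisfies, at every time $k$,
$$\ell(Y(k))\le\ell^s+\eta(\theta)+C(\sigma^k+\sigma^N),$$
$$\|Y(k)-Y^s(k)\|\le C\big(\sqrt{\eta(\theta)}+\sigma^k+\sigma^N\big).$$

(ii) The closed loop $Y$ of Algorithm 2 satisfies
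$$\sup_{k\ge0}\|Y(k)-Y_\infty^*(k)\|\le C\sigma^N$$
and, for every $K$,
$$\sum_{k<K}\ell(Y(k))\le\sum_{k<K}\ell(Y_\infty^*(k))+CK\sigma^N.$$

*Proof.* (i) We have $\Psi(z,\theta)\ge\rho(z)=z\ge0$, so Lemma 13 applies uniformly in $\theta\in\Theta_r$. It gives $\|Y(k)-Y_\theta^s(k)\|\le C(\sigma^k+\sigma^N)$. Moreover,
$$\ell(Y_\theta^s(0))\le\ell_\theta(Y_\theta^s(0))\le\ell_\theta(Y^s(0))=\ell^s+\eta(\theta).$$
The first claim follows from (P2). By (8), $\|Y_\theta^s(k)-Y^s(k)\|\le C\sqrt{\eta(\theta)}$, which gives the second.

(ii) The cost $\sum_{k<N}\ell_{\theta_k}$ dominates the cost in (2) and agrees with it at $Y_N^*$. Each of its minimizers therefore solves (2). The optimal states of (2) up to time $N-1$ are unique, because the maps $T_2,\dots,T_N$ are single-valued. Hence $Y(k)=Y_N^*(k)$ for $k<M$, and $X(M)=X_N^*(M)$. For these $k$, Theorem 12(i) gives $\|Y(k)-Y_\infty^*(k)\|\le C\sigma^{N/2}$.

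By Lemma 10, $\theta:=\theta_M$ lies in $\Theta_C$. The costs $\ell_\theta$ and $\ell$ agree at $Y_N^*(M)$ and are uniformly Lipschitz on bounded sets. Thus (12) gives $\eta(\theta)\le C\sigma^{N/2}$. Consequently, both $\|Y_\theta^s(k)-Y^s(k)\|$ and $\|X(M)-X_\theta^s(M)\|$ are at most $C\sigma^{N/4}$.

From time $M$ on, Lemma 13 shows that the closed loop stays within $C\sigma^N$ of the limit trajectory for $\ell_\theta$ starting at $X(M)\in\mathcal D_M$. By (17) and (3), that trajectory stays within $C\sigma^{N/4}$ of $Y_\theta^s$. Finally, $\|Y_\infty^*(k)-Y^s(k)\|\le C\sigma^{N/2}$ for $k\ge M$.

Replacing $\sigma$ by $\sigma^{1/4}$ proves the first claim. The second follows from (P2). ∎

The last result requires neither a parametric form nor Assumption 6. It covers, for example, the mean plus the first-order upper semideviation, and maxima of finitely many mean–AV@R combinations. The proof linearizes the risk measure at an optimal stationary pair, in the spirit of Machina's local utility function [16].

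**Theorem 15.** Let Assumption 1 hold and let $W(0)\in L^2$. Let $\rho$ be a law-invariant convex risk measure that is Lipschitz on $L^1$. For every $\varepsilon>0$ there is a smooth, convex, increasing function $\varphi$ with the following property. For every $r$ there are $C$, $N_0$ and $\sigma\in(0,1)$ such that the closed loop of Algorithm 1 satisfies
$$\ell(Y(k))\le\ell^s+\varepsilon+C(\sigma^k+\sigma^N)$$
for all $k\ge0$, $N\ge N_0$ and $\|X_0\|\le r$.

*Proof.* Let $L\ge1$ be a Lipschitz constant of $\rho$. Assumption 3 holds, and $\|\cdot\|_\rho$ is equivalent to $\|\cdot\|$. For $\delta\in(0,1)$ put $\rho':=(1-\delta)\rho+\delta\mathbb E$, and let $Y'\in\mathcal S$ minimize $\rho'(g(\cdot))$. On nonnegative variables $(1-\delta)\rho\le\rho'\le\rho$. We can therefore fix $\delta$ such that $\ell(Y')\le\ell^s+\varepsilon/2$.

The variable $Z':=g(Y')$ minimizes the continuous convex functional $\rho'$ over the convex set
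$$\{Z\in L^1:\ Z\ge g(Y)\text{ for some }Y\in\mathcal S\}.$$
Hence $\rho'$ has a subgradient $\xi\in L^\infty$ at $Z'$ such that $Y'$ minimizes $\mathbb E[\xi g(Y)]$ over $\mathcal S$. Every subgradient of $\rho'$ satisfies $\delta\le\xi\le L$.

By law invariance, $\mathbb E[\xi Z]\le\mathbb E[\xi Z']$ for all $Z$ distributed as $Z'$. This is the equality case of the Hardy–Littlewood inequality, so the support of $(Z',\xi)$ is a monotone subset of $[0,\infty)\times[\delta,L]$. It is thus contained in the graph of the subdifferential of a convex function $\varphi_0$ with $\varphi_0(0)=0$ and slopes in $[\delta,L]$. By strong convexity of $g$, every $Y\in\mathcal S$ satisfies
$$\ell_{\varphi_0}(Y)-\ell_{\varphi_0}(Y')\ge\mathbb E\big[\xi\,(g(Y)-g(Y'))\big]\ge\tfrac{\delta\gamma}2\|Y-Y'\|^2. \tag{20}$$

Let $t>0$. Freezing the derivative of $\varphi_0$ beyond a large argument and mollifying it gives a smooth convex function $\varphi$ with $|\varphi(z)-\varphi_0(z)|\le t(1+z)$. It has $\varphi(0)=0$, has slopes in $[\delta,L]$, and is affine for large arguments. So Lemma 13 applies without further conditions on the noise.

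Optimality of $Y_\varphi^s$ gives $\delta\,\mathbb E[g(Y_\varphi^s(0))]\le L\,\mathbb E[Z']$. Together with (20), it then gives $\|Y_\varphi^s(0)-Y'\|^2\le Ct$, with $C$ independent of $t$. For small $t$ we obtain $\ell(Y_\varphi^s(0))\le\ell^s+\varepsilon$. By Lemma 13, the closed loop is within $C(\sigma^k+\sigma^N)$ of $Y_\varphi^s$, and (P2) completes the proof. ∎

## V. Examples

**Example 16** (The linear example of [3]). Let $X(k+1)=1.5X(k)+U(k)+W(k)$ and $g(x,u)=x^2+5u^2$. The simulations in [3] use $W(k)=\pm0.6$ and the softplus version of AV@R. Assumptions 1 and 9 hold in this setting. Hence the turnpike observed there exists and is exponential, and Theorem 14 applies.

With Gaussian noise of positive variance, the same holds for the exact AV@R at every level. Theorem 8 then also covers the Kullback–Leibler risk measure.

**Example 17** (Bounded noise can destroy the turnpike). Let $\rho=\mathrm{AV@R}_\alpha$ with any $\alpha\in(0,1)$. Let $w(k)$ be any bounded nonconstant scalar i.i.d. noise, transformed affinely so that $0\le w(k)\le1$ with essential infimum $0$. Consider
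$$X_1(k+1)=bX_1(k)+w(k),\qquad X_2(k+1)=U(k),\qquad g=x_1^2+x_2^2+u^2,$$
with $b\in(0,1)$ and $X_0=\big(\sum_{j\ge0}b^jw(-1-j),\,0\big)$.

The process $X_1$ is stationary, and $X_1(0)\to\infty$ almost surely as $b\uparrow1$. Fix $b$ such that $\mathbb P(X_1(0)\ge3)\ge\alpha$. We also have $p:=\mathbb P(X_1(0)\le1)>0$, because long runs of small noise values have positive probability.

The control $U\equiv0$ minimizes $g$ pathwise, so it is optimal for every horizon. Now use $U(k)=\mathbf 1_{\{X_1(k)\le1\}}$. This changes $g$ only on outcomes with $X_1(k)\le2$, and on these outcomes $g\le6<9$. The upper $\alpha$-tail is unchanged, so this control is also optimal for every horizon.

For all $k\ge1$, the state $X_2(k)$ is zero in the first solution and has a Bernoulli distribution with parameter $p$ in the second. No process can be a turnpike for both, even in distribution.

Together with Theorem 8, this gives a dichotomy. Let $w$ be a nonconstant square-integrable scalar noise, entering as $W=e_0+e_1w$ with vectors $e_0$ and $e_1\ne0$. The AV@R problem has the $L^2$ turnpike property for all such systems satisfying Assumption 1 if and only if $w$ is unbounded.

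**Example 18** (Without a density the rate need not be exponential). Let $\rho=\frac12\mathbb E+\frac12\mathrm{AV@R}_{1/2}$, let $w(k)=\pm1$ with equal probabilities, and consider
$$X_1(k+1)=U(k)+w(k),\qquad X_2(k+1)=X_2(k)+U(k),\qquad g=x_1^2+x_2^2+u^2.$$
Assumption 1 and Assumption 9(i), (ii) hold, so Theorem 8 applies. Every stationary pair costs at least $\mathbb E[X_1^2]\ge1$. Thus $X^s(k)=(w(k-1),0)$ and $U^s=0$.

For horizon $N$, start at $X_0=(0,\varepsilon)$ with $\varepsilon=1/(2N)$. Put $b_k:=-2\varepsilon(N-1-k)\in[-1,0]$. The dual representation of AV@R gives $\rho(Z)\ge\mathbb E[(1+\frac12b_kw(k))Z]$. Hence every trajectory satisfies
$$\ell(Y(k+1))\ge1+b_k\mathbb E[U(k)]+\varepsilon^2+2\varepsilon\sum_{j\le k}\mathbb E[U(j)].$$
In the sum over $k=0,\dots,N-2$, all terms involving the controls cancel. Also $\ell(Y(0))\ge\varepsilon^2$. Equality holds throughout for $U\equiv0$, which is therefore optimal.

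Its state has distance $1/(2N)$ from the turnpike at all times $1\le k<N$. At $k=\lfloor N/2\rfloor$ this contradicts the uniform estimate (12) for large $N$. So Assumption 9(iii) cannot be dropped.

## VI. Conclusion

For linear systems with smooth strongly convex costs, the turnpike property behind risk-averse predictive control can be derived from the problem data. Under a growth condition on the risk measure, unbounded noise gives strict dissipativity and an optimal static feedback. For AV@R and related parameterized risk measures, a suitable noise density adds exponential turnpike and closed-loop estimates.

The results do not cover nonlinear dynamics or state constraints, and they assume that the finite-horizon problems are solved exactly. They do not decide the turnpike property for the exact AV@R in a given system with bounded noise. It also remains open whether the rate is exponential for the Kullback–Leibler risk measure with Gaussian noise, and how the function in Theorem 15 can be computed efficiently.
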